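# Shortest locally correct confidence intervals for a binomial proportion: Optimality at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-sided interval estimator for a binomial proportion is *locally correct* if its coverage, averaged between any two consecutive endpoints, is at least the nominal level $1-\alpha$. Garthwaite, Moustafa and Elfadaly introduced this criterion together with a recursive estimator, the OLC method. Their computer-assisted proof shows that it has the smallest average length when $n\le 200$ and $0.0001<\alpha<0.27$.

We prove analytically that the method exists and is the unique optimum for every sample size and every $0<\alpha\le\alpha^*$, where $\alpha^*=0.2730\ldots$. It is optimal in a stronger sense, as it maximises every partial sum of the lower limits, and for this property $\alpha^*$ cannot be increased. For every $\alpha<1/2$ we also determine, with error $O(n^{-2}\log n)$, the greatest saving in average length that a locally correct estimator can make over the Clopper-Pearson method.

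## 1. Introduction

Methods of forming an equal-tail interval for a binomial success parameter $p$ must balance coverage against length. The method of Clopper and Pearson (1934) guarantees its coverage but is conservative. The alternatives favoured by Agresti and Coull (1998) and Brown et al. (2001) are shorter, but undercover for some values of $p$. Thulin (2014) uses asymptotic expansions to quantify the difference in length.

Garthwaite et al. (2021) proposed an intermediate standard. The coverage of a one-sided interval is a saw-tooth function of $p$, and they ask that its average over each tooth should reach the nominal level. Such intervals are *locally correct confidence* (LCC) intervals. Their *optimal locally correct* (OLC) method fixes the endpoints one after another so that every average equals the nominal level.

Their main result is that no LCC estimator has a smaller average length than the OLC method, provided that $1\le n\le200$ and $0.0001<\alpha<0.27$. The proof checks sufficient conditions by computer, for each $n$ and for each of many narrow ranges of $\alpha$. Outside that region it does not show that the recursion can be completed, and we know of no later work that does. The restriction matters in practice, since large samples arise in studies of rare events and very small values of $\alpha$ arise from multiplicity corrections.

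In this paper we remove the upper bound on $n$ and the lower bound on $\alpha$, and we strengthen the conclusion. One idea is taken from Lemmas A4–A7 of Garthwaite et al. (2021): sums of two adjacent endpoints are compared by averaging coverage over intervals with a common midpoint. The new steps are a proof that the OLC limits interlace the Clopper-Pearson limits, and a proof that the comparison succeeds for all $n$. The latter reduces to a single inequality in the Poisson limit.

Definitions are given in Section 2. In Section 3 we state the results on existence and optimality, and show that the bound on $\alpha$ is sharp for the stronger form of optimality. In Section 4 the minimum average length is compared with that of the Clopper-Pearson method. Section 5 contains concluding comments. Proofs are in the supplementary material that follows the references.

## 2. Locally correct confidence intervals

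Let $X\sim\mathrm{bin}(n,p)$ and put $G_i(p)=P(X\ge i\mid p)$ for $i=1,\ldots,n$. The average of a function $F$ between $a$ and $b$ is written
$$\bar F(a,b)=\int_0^1F\{a+s(b-a)\}\,ds .$$
On $[0,1]^2$, the average $\bar G_i(a,b)$ is continuous and strictly increasing in each argument.

Suppose that $(v_x,1)$ is reported when $X=x$, where $v_x$ increases with $x$. The coverage is then $1-G_i(p)$ for $v_{i-1}<p\le v_i$. The definitions of Garthwaite et al. (2021) can therefore be expressed as follows.

*Definition 1.* The intervals $(v_x,1)$ are *lower-tail LCC intervals* of level $1-\alpha$ if $0=v_0<v_1<\cdots<v_n<1$ and
$$\bar G_i(v_{i-1},v_i)\le\alpha\qquad(i=1,\ldots,n).\tag{1}$$
We then call $(v_0,\ldots,v_n)$ an *LCC sequence*.

*Definition 2.* The intervals $(0,u_x)$ are *upper-tail LCC intervals* of level $1-\alpha$ if the numbers $v'_x=1-u_{n-x}$ form an LCC sequence. The intervals $(v_x,u_x)$ are *equal-tail LCC intervals* of level $1-2\alpha$ if both $v$ and $v'$ are LCC sequences.

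The average expected length (AEL) of an estimator is its expected length integrated over $0<p<1$. Since $\int_0^1P(X=x\mid p)\,dp=1/(n+1)$, the AELs of lower-tail and equal-tail intervals are, respectively,
$$1-\frac1{n+1}\sum_{x=1}^nv_x\qquad\text{and}\qquad1-\frac1{n+1}\sum_{x=1}^n(v_x+v_x').\tag{2}$$
Hence it is enough to study lower limits.

The Clopper-Pearson lower limits are given by $c_0=0$ and $G_i(c_i)=\alpha$, and we also put $c_{n+1}=1$. Condition (1) forces $G_i(v_{i-1})<\alpha$, so every LCC sequence has $v_i<c_{i+1}$ for all $i$.

## 3. The OLC estimator for an arbitrary sample size

The OLC lower limits are defined by
$$l_0=0,\qquad l_{i-1}<l_i<1,\qquad\bar G_i(l_{i-1},l_i)=\alpha\qquad(i=1,\ldots,n),\tag{3}$$
and the upper limits are $1-l_{n-x}$. There is at most one solution, but there might be none, because the recursion stops if some $l_i$ reaches $c_{i+1}$. The first result excludes this.

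**Proposition 1.** *Let $n\ge1$ and $0<\alpha\le8/27$. Then (3) has a solution, and*
$$c_i<l_i<\min(c_{i+1},\,i/n)\qquad(i=1,\ldots,n).$$

The range of $\alpha$ in the optimality result is set by the first two steps of (3) in the Poisson limit. Put
$$g(t)=\frac{1-e^{-t}}t,\qquad H(t)=1-(1+t)e^{-t}.$$
For $0<\alpha<1/2$, define $0<\lambda_1<\lambda_2$ and $\Delta(\alpha)$ by
$$g(\lambda_1)=1-\alpha,\qquad\bar H(\lambda_1,\lambda_2)=\alpha,\qquad\Delta(\alpha)=H(\lambda_1)+H(\lambda_2)-2\alpha.\tag{4}$$
Lemma A4 shows that these quantities are well defined and that $\Delta$ has exactly one zero. We denote this zero by $\alpha^*$. It satisfies
$$0.2730<\alpha^*<0.2731 .$$
The following is our main result.

**Proposition 2.** *Let $n\ge1$ and $0<\alpha\le\alpha^*$. Every LCC sequence satisfies*
$$\sum_{x=1}^kv_x\le\sum_{x=1}^kl_x\qquad(k=1,\ldots,n),\tag{5}$$
*with equality for a given $k$ only if $v_x=l_x$ for all $x\le k$. In particular,*

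*(i) the OLC method is the unique minimiser of the AEL among lower-tail, and among upper-tail, LCC estimators of level $1-\alpha$;*

*(ii) it is the unique minimiser of the AEL among equal-tail LCC estimators of level $1-2\alpha$.*

Statements (i) and (ii) use only the case $k=n$. The other cases show that one-tail optimality extends to unequal weighting of $p$ and to other measures of size, such as squared length.

**Corollary.** *Let $n\ge1$ and $0<\alpha\le\alpha^*$. Let $w$ be a non-increasing probability density on $(0,1)$, and let $\psi$ be convex and strictly increasing on $[0,1]$. Among lower-tail LCC estimators, the OLC method uniquely minimises*
$$\int_0^1E\{\psi(1-v_X)\mid p\}\,w(p)\,dp .$$

By symmetry, the same holds for upper-tail intervals when $w$ is non-decreasing. The next result shows that $\alpha^*$ is the exact threshold for (5).

**Proposition 3.** *Let $\alpha^*<\alpha<1/2$. If $n$ is sufficiently large and (3) has a solution, then some LCC sequence has $v_1+v_2>l_1+l_2$.*

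Thus, for $\alpha^*<\alpha\le8/27$, the OLC method exists for all $n$ but (5) fails for all large $n$.

## 4. Comparison with the Clopper-Pearson method

With no bound on $n$, we can ask how much length the LCC criterion saves in large samples. Let $A_n^{\rm CP}$ be the AEL of the Clopper-Pearson intervals of level $1-2\alpha$. Let $A_n$ be the infimum of the AEL over equal-tail LCC estimators of that level. The next result holds whether or not the OLC method exists.

**Proposition 4.** *Fix $0<\alpha<1/2$, and let $z$ be the $1-\alpha$ quantile of the standard normal distribution. As $n\to\infty$,*
$$A_n^{\rm CP}-A_n=\frac1n-\frac{\pi z}{12\,n^{3/2}}+O\!\left(\frac{\log n}{n^2}\right).\tag{6}$$
*If $\alpha\le8/27$, this remains true when $A_n$ is replaced by the AEL of the OLC method.*

For $n=50$ and $\alpha=0.025$, the two explicit terms in (6) give $0.0185$. Table 3 of Garthwaite et al. (2021) gives $0.231-0.213=0.018$.

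## 5. Concluding comments

The OLC method is the unique shortest LCC estimator at every sample size, for all two-sided confidence levels of at least 45.4%. The only numerical work in the proof, beyond simple arithmetic, is the evaluation of (4) at two values of $\alpha$ in order to locate $\alpha^*$.

Some questions are not settled here. Proposition 3 concerns partial sums, and does not show that the OLC method ceases to minimise the AEL when $\alpha>\alpha^*$. For $\alpha^*<\alpha\le8/27$, the proof of Proposition 4 shows only that its AEL is within $O(n^{-2})$ of the infimum. Also, Garthwaite et al. (2021) verify nesting, monotonicity in $n$ and local correctness of the mid-$p$ method for $n\le200$. We neither use nor extend those results.

## Supplementary material

Throughout, $j=n+1-i$ and $f_i=G_i'$. Thus $f_i$ is the Beta$(i,j)$ density, proportional to $p^{i-1}(1-p)^{j-1}$. Whenever their terms are defined,
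$$G_i-G_{i+1}=\frac{pf_i}{i}=\frac{(1-p)f_{i+1}}{j-1},\qquad G_{i-1}-G_i=\frac{(1-p)f_i}{j}=\frac{pf_{i-1}}{i-1}.\tag{A.1}$$

### Proof of Proposition 1

The plan is to show that, if $l_{i-1}$ lies between $c_{i-1}$ and $c_i$, then $l_i$ lies between $c_i$ and $c_{i+1}$. Lemma A2 gives this step and Lemma A1 verifies its hypothesis.

**Lemma A1.** *If $\alpha\le8/27$ and $2\le i\le n-1$, then $c_{i+1}\le i/n$.*

**Proof.** Hoeffding (1956) proved the following. If $S$ is a sum of $n$ independent Bernoulli variables with $E(S)=np$, then $P(S\le k)\ge P(X\le k\mid p)$ for every integer $k\ge np$.

Give $i+1$ of the variables success probability $i/(i+1)$ and the others success probability 0, and take $k=i$. This yields
$$G_{i+1}(i/n)\ge\{i/(i+1)\}^{i+1}\ge(2/3)^3=8/27.\qquad\Box$$

**Lemma A2.** *If $0<\alpha<1/2$, $2\le i\le n-1$ and $c_{i+1}\le i/n$, then $\bar G_i(c_{i-1},c_{i+1})>\alpha$.*

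**Proof.** Write $G=G_i$ and $f=f_i$. For $0<\beta\le\alpha$, define $a<b$ by $G_{i-1}(a)=G_{i+1}(b)=\beta$, and put
$$\Phi(\beta)=\int_a^b\{G(p)-\beta\}\,dp .$$
We must show that $\Phi(\alpha)>0$. From (A.1),
$$U:=G(b)-\beta=\frac{bf(b)}i,\qquad V:=\beta-G(a)=\frac{(1-a)f(a)}j,$$
and
$$\Phi'(\beta)=\frac U{f_{i+1}(b)}+\frac V{f_{i-1}(a)}-(b-a)=\frac{ia}{i-1}+\frac{j(1-b)}{j-1}-1 .$$
As $\beta\to0$, we have $\Phi\to0$ and $\Phi'\to1/(j-1)$, so $\Phi$ is initially positive.

Suppose the lemma is false, and from now on let $\beta$ be the smallest zero of $\Phi$ in $(0,\alpha]$. Then $\Phi'(\beta)\le0$. Also $b\le i/n$, that is, $1-b\ge(j-1)/n$. Together these give
$$b\le\frac in,\qquad a\le\frac{(i-1)^2}{in}.\tag{A.2}$$

The function $\{(n+1)p-i\}\{G(p)-\beta\}+p(1-p)f(p)$ has derivative $(n+1)\{G(p)-\beta\}$. Its values at $b$ and $a$ are $jbU$ and $i(1-a)V$. These are equal because $\Phi(\beta)=0$, and so
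$$\frac UV=\rho,\qquad\frac{f(b)}{f(a)}=\rho^2,\qquad\text{where }\rho=\frac{i(1-a)}{jb}.\tag{A.3}$$
By (A.2), $\rho\ge n(1-a)/j>1$.

Put $T=(b-a)/(1+\rho)$ and $p_0=b-T=a+\rho T$. Integration by parts gives
$$\int_a^b(p-p_0)f(p)\,dp=TU-\rho TV-\Phi(\beta)=0 .$$
Split this integral at $p_0$, and substitute $\xi=a+\rho t$ on the left and $\eta=b-t$ on the right. Then
$$\int_0^T(T-t)\{\rho^2f(\xi)-f(\eta)\}\,dt=0.\tag{A.4}$$
We contradict (A.4) by showing that $D(t)=\log\{\rho^2f(\xi)/f(\eta)\}$ is positive on $(0,T]$. From (A.3), $D(0)=0$. Also $D(T)=2\log\rho>0$.

Since $\xi+\rho\eta=(1+\rho)p_0$,
$$\begin{aligned}D'(t)&=(i-1)\left(\frac\rho\xi+\frac1\eta\right)-(j-1)\left(\frac\rho{1-\xi}+\frac1{1-\eta}\right)\\&=\frac{1+\rho}{\xi\eta}\{(i-1)p_0-(j-1)(1-p_0)W(t)\},\end{aligned}$$
where $W=\xi\eta/\{(1-\xi)(1-\eta)\}$. The first expression and (A.2) give
$$bD'(0)=\frac ij\left\{\frac{i-1}a-(n-1)\right\}+i-1-\frac{(j-1)b}{1-b}\ \ge\ \frac ij\left(\frac n{i-1}+1\right)-1>0 .$$

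The derivative $W'$ has the sign of $Z=\rho\eta(1-\eta)-\xi(1-\xi)$. As $\xi\le\eta$ and $\rho>1$, we have $Z>0$ whenever $\xi+\eta\le1$. At any zero of $Z$, therefore, $Z'=2\rho(\xi+\eta-1)>0$. Hence $W$ first decreases and then increases, where either phase may be absent.

It follows that $D'$ is positive on an initial interval and non-positive on the rest, if any, of $[0,T]$. Since $D(0)=0<D(T)$, we have $D>0$ on $(0,T]$. $\Box$

We now prove Proposition 1. If $n=1$, then $c_1=\alpha$ and $l_1=2\alpha$, so suppose that $n\ge2$.

*The first step.* Since $G_1$ is concave, $\bar G_1(0,p)\ge G_1(p)/2$. At $p=1/n$ this exceeds $(1-e^{-1})/2>8/27$. So $l_1$ exists and $c_1<l_1<1/n$.

For $0<p\le1/n$ and $k\ge1$ we have $P(X=k+1)\le P(X=k)/(k+1)$, and hence $P(X\ge2)<P(X=1)$. Thus $G_2(l_1)<G_1(l_1)/2\le\alpha$, which gives $l_1<c_2$.

*The intermediate steps.* Let $2\le i\le n-1$ and $c_{i-1}\le l_{i-1}<c_i$. By Lemmas A1 and A2,
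$$\bar G_i(l_{i-1},c_i)<\alpha<\bar G_i(c_{i-1},c_{i+1})\le\bar G_i(l_{i-1},c_{i+1}).\tag{A.5}$$
So $l_i$ exists and $c_i<l_i<c_{i+1}\le i/n$.

*The last step.* For (A.5) to hold with $i=n$, we need $\bar G_n(a,1)>\alpha$, where $a=c_{n-1}$. If $n=2$, then $\bar G_2(a,1)\ge1/3>\alpha$.

If $n\ge3$, let $Y\sim\mathrm{bin}(n,1-a)$ and $\omega=(1-a)/a$. Then $\alpha=P(Y\le1)$ and
$$\bar G_n(a,1)=\frac{1-a^{n+1}}{(n+1)(1-a)}=E\left(\frac1{Y+1}\right).$$
Retaining only the terms with $Y\le3$,
$$\bar G_n(a,1)-\alpha\ge P(Y=1)\left\{-\frac12+\frac{(n-1)\omega}6+\frac{(n-1)(n-2)\omega^2}{24}\right\}.$$
For $n\ge4$, Lemma A1 gives $\omega\ge2/(n-2)$. For $n=3$, we have $G_2(0.4)=0.352>\alpha$, so $\omega>3/2$. In both cases the right-hand side is positive. $\Box$

### Proof of Proposition 2

We show that a limit can be raised above its OLC value only if the preceding limit is lowered by a greater amount. Lemma A3 gives two sufficient conditions for this. The first covers $i\ge3$, and Lemmas A4 and A5 establish the second for $i=2$.

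Lemma A3 is a variant of Lemmas A6 and A7 of Garthwaite et al. (2021), who also examine the density ratio used below. Condition (b) is essentially one of the conditions that they check by computer.

**Lemma A3.** *Let $2\le i\le n$ and $0<\alpha<1/2$, and let $0\le a<b<1$ satisfy $\bar G_i(a,b)=\alpha$. Put $M=(i-1)/(n-1)$ and suppose that*
$$\text{(a)}\ \ c_i\le M\qquad\text{or}\qquad\text{(b)}\ \ G_i(a)+G_i(b)\ge2\alpha .$$
*If $0\le a'<b'\le1$, $b'>b$ and $\bar G_i(a',b')\le\alpha$, then $a'+b'<a+b$.*

**Proof.** Write $G=G_i$ and $f=f_i$, and set both equal to 0 for negative arguments. Put $m=(a+b)/2$, $h=(b-a)/2$ and
$$E_m(t)=\tfrac12\{G(m+t)+G(m-t)\}\qquad(0\le t\le1-m).$$
The average of $E_m$ over $[0,h]$ is $\alpha$. It suffices to prove that
$$E_m(t)>\alpha\qquad(h<t\le1-m).\tag{A.6}$$
Indeed, (A.6) gives $\bar G(2m-b',b')>\alpha$, and monotonicity then forces $a'<2m-b'$.

For $0<t<\min(m,1-m)$, the derivative $E_m'(t)$ has the sign of $L(t)=\log\{f(m+t)/f(m-t)\}$. We have $L(0)=0$, and $L'(t)$ has the sign of
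$$R(t)=(i-1)m\,\frac{(1-m)^2-t^2}{m^2-t^2}-(j-1)(1-m).$$
Note that $R(0)$ has the sign of $M-m$.

*Case 1: $m\ge1/2$.* Here $R$ is non-increasing, so $L$ can change sign only from positive to negative. Hence the set on which $E_m>\alpha$ is an interval. It contains $1-m$, because $E_m(1-m)\ge1/2$. It also meets $[0,h]$, because $E_m$ is a polynomial, not identically $\alpha$, with average $\alpha$ on $[0,h]$. This proves (A.6).

*Case 2: $m<1/2$.* Here $R$ is strictly increasing, and $E_m'(t)=f(m+t)/2>0$ for $m\le t<1-m$. Thus $E_m$ first strictly decreases and then strictly increases, and the decreasing phase is absent when $m\le M$.

Under (b), $E_m(h)$ is at least the average of $E_m$ over $[0,h]$. So $h$ lies in the increasing phase, and (A.6) follows.

Under (a), suppose that $m>M$. Then $M<1/2$, and the description above, applied with centre $M$, shows that $E_M$ is strictly increasing. This gives the contradiction
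$$\alpha=\bar G(m-h,m+h)\ge\bar G(M-h,M+h)>G(M)\ge\alpha .$$
So $m\le M$. Then $E_m$ is strictly increasing and (A.6) again follows. $\Box$

**Lemma A4.** *The quantities in (4) are well defined for $0<\alpha<1/2$. There is an $\alpha^*\in(0.2730,\,0.2731)$ such that $\Delta(\alpha)$ has the sign of $\alpha^*-\alpha$. Also, $\lambda_1<1$ for $\alpha\le\alpha^*$.*

**Proof.** The function $g(t)=\int_0^1e^{-st}ds$ decreases from 1 to 0, and $g(1.6)<1/2$. So $\lambda_1$ exists, increases with $\alpha$ and is less than $1.6$. It equals 1 when $\alpha=1/e$.

The inequality $H(\lambda_1)<\alpha$ is equivalent to $(e^{\lambda_1}-1-\lambda_1)/\lambda_1^2<1$. This ratio increases with $\lambda_1$ and is below 1 at $1.6$. Hence $H(\lambda_1)<\alpha$, so $\lambda_2>\lambda_1$ exists and is unique.

Two integrations by parts, with $H''(t)=(1-t)e^{-t}$, give
$$\Delta(\alpha)=\frac1{\lambda_2-\lambda_1}\int_{\lambda_1}^{\lambda_2}(t-\lambda_1)(\lambda_2-t)(1-t)e^{-t}\,dt .$$
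So $\Delta$ has the sign of $1-\mu$, where $\mu$ is the mean of the density proportional to $(t-\lambda_1)(\lambda_2-t)e^{-t}$ on $(\lambda_1,\lambda_2)$. If $\alpha\ge1/e$, then $\mu>\lambda_1\ge1$.

Now let $\alpha\le1/e$. Differentiating $\int_{\lambda_1}^{\lambda_2}(H-\alpha)=0$ with respect to $\alpha$ gives
$$\{H(\lambda_2)-\alpha\}\lambda_2'=\lambda_2-\lambda_1-\{\alpha-H(\lambda_1)\}\lambda_1' .$$
Since $H'\le1/e$, we have $\alpha-H(\lambda_1)\le(\lambda_2-\lambda_1)/(2e)$. Also $1/\lambda_1'=\int_0^1se^{-s\lambda_1}ds>1/(2e)$. Therefore $\lambda_2'>0$. Raising either endpoint increases the density above in the likelihood ratio order, so $\mu$ is continuous and strictly increasing on $(0,1/e]$.

It remains to locate the point at which $\mu=1$. With $m=(\lambda_1+\lambda_2)/2$ and $h=(\lambda_2-\lambda_1)/2$, integration gives
$$\mu=m+3-\frac{h^2}{h\coth h-1}.$$
The equation for $\lambda_2$ says that $(2+t)e^{-t}+(1-\alpha)t$ takes equal values at $\lambda_1$ and $\lambda_2$. The following values, to five decimal places, complete the proof.

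| $\alpha$ | $\lambda_1$ | $\lambda_2$ | $\mu$ |
|---|---|---|---|
| 0.2730 | 0.67554 | 1.37255 | 0.99984 |
| 0.2731 | 0.67585 | 1.37280 | 1.00012 |

$\Box$

**Lemma A5.** *If $n\ge2$ and $0<\alpha\le\alpha^*$, then $G_2(l_1)+G_2(l_2)\ge2\alpha$.*

**Proof.** We first show that
$$G_2(l_1)\le H(\lambda_1).\tag{A.7}$$
Put $\nu=n-\frac12$, $\tau=\lambda_1/\nu$ and $p=1-e^{-\tau}$. Then $(n+1)\tau\le2\lambda_1<2$. For $0<t\le2$,
$$(\log g)'(t)=-\tfrac12+\tfrac12\coth(t/2)-1/t\le-\tfrac12+t/12\le-\tfrac13 .$$
Hence $g\{(n+1)\tau\}\le g(\nu\tau)e^{-\tau/2}$. Jensen's inequality gives $g(\tau)\ge e^{-\tau/2}$, so
$$1-\bar G_1(0,p)=\frac{g\{(n+1)\tau\}}{g(\tau)}\le g(\lambda_1)=1-\alpha .$$
Thus $l_1\le p$. Moreover,
$$1-G_2(p)=e^{-\nu\tau}\{\cosh(\tau/2)+2\nu\sinh(\tau/2)\}\ge e^{-\lambda_1}(1+\lambda_1),$$
and (A.7) follows.

Next we change to the probability scale. Let $Q=H^{-1}$ and $Q_n=G_2^{-1}$. For $0\le\delta<\alpha$, put
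$$J(\delta)=\int_{-\delta}^{\delta}s\,Q'(\alpha+s)\,ds,\qquad J_n(\delta)=\int_{-\delta}^{\delta}s\,Q_n'(\alpha+s)\,ds .$$
Let $\delta_n=\alpha-G_2(l_1)$ and $\delta_\infty=\alpha-H(\lambda_1)$. By (A.7), $0<\delta_\infty\le\delta_n<\alpha$.

The equation $\bar G_2(l_1,l_2)=\alpha$ says that $sQ_n'(\alpha+s)$ integrates to zero between $-\delta_n$ and $G_2(l_2)-\alpha$. The lemma is therefore equivalent to $J_n(\delta_n)\le0$. In the same way, $\Delta(\alpha)\ge0$ gives $J(\delta_\infty)\le0$.

Let $\phi=1/Q'=Qe^{-Q}$. Then $\phi''=-e^Q/Q^3$, which is strictly increasing on $(0,H(3))$, and $H(3)>0.8>2\alpha$. So $\phi(\alpha+\delta)-\phi(\alpha-\delta)$ is a strictly convex function of $\delta\in[0,\alpha)$ that vanishes at 0. Its sign is opposite to that of $J'(\delta)$. Hence $J$ first strictly increases and then strictly decreases, where either phase may be absent. As $J(0)=0$ and $J(\delta_\infty)\le0$, we obtain $J(\delta_n)\le0$.

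Finally we use a result of Arab et al. (2021): if $B$ and $K$ are the Beta$(a,b)$ and Gamma$(a,1)$ distribution functions, then $K^{-1}\circ B$ is convex on $(0,1)$. With $a=2$ and $b=n-1$, this shows that $\kappa=Q_n'/Q'$ is non-increasing. Thus $s\kappa(\alpha+s)\le s\kappa(\alpha)$ for $s$ of either sign, and
$$J_n(\delta_n)\le\kappa(\alpha)J(\delta_n)\le0.\qquad\Box$$

We now prove Proposition 2. The OLC limits exist because $\alpha^*<8/27$. Lemma A3 applies to $(a,b)=(l_{i-1},l_i)$ for every $i\ge2$. For $i=2$, condition (b) is Lemma A5. For $i\ge3$, Lemma A1 gives $c_i\le(i-1)/n<M$, so condition (a) holds.

Let $v$ be an LCC sequence and put $d_i=v_i-l_i$. Condition (1) with $i=1$ gives $d_1\le0$. If $d_i>0$, then $i\ge2$ and Lemma A3 gives $d_{i-1}+d_i<0$. In particular $d_{i-1}<0$, so the pairs $\{i-1,i\}$ with $d_i>0$ are disjoint.

Thus $d_1+\cdots+d_k$ splits into pairs with negative sums and single non-positive terms. It is at most zero, and it is zero only if every term vanishes. This proves (5), and statements (i) and (ii) follow from (2) and symmetry. $\Box$

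**Proof of the Corollary.** Put $w_x=\int_0^1P(X=x\mid p)w(p)\,dp$. Then $(n+1)w_x$ is the mean of $w$ under the Beta$(x+1,n-x+1)$ distribution. These distributions increase stochastically with $x$, so $w_x$ is positive and non-increasing.

For $1\le x\le n$ the same is true of $\gamma_x=w_x\psi'(1-l_x)$, where $\psi'$ is the right derivative. Put $\gamma_{n+1}=0$. Convexity and summation by parts give
$$\sum_{x=0}^nw_x\{\psi(1-v_x)-\psi(1-l_x)\}\ge-\sum_{x=1}^n\gamma_xd_x=-\sum_{k=1}^n(\gamma_k-\gamma_{k+1})\sum_{x=1}^kd_x .$$
By (5), this is at least $-\gamma_n\sum_{x=1}^nd_x$, which is positive unless $v=l$. $\Box$

### Proof of Proposition 3

As $n\to\infty$, we have $G_1(t/n)\to1-e^{-t}$ and $G_2(t/n)\to H(t)$, uniformly on bounded sets. The limiting averages are strictly increasing in their endpoints, so $nl_1\to\lambda_1$ and $nl_2\to\lambda_2$. Since $\Delta(\alpha)<0$, it follows that $G_2(l_1)+G_2(l_2)<2\alpha$ for large $n$.

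Fix such an $n\ge3$. Put $v_1=l_1-\varepsilon$ and define $v_2$ by $\bar G_2(v_1,v_2)=\alpha$. At $\varepsilon=0$,
$$\frac{dv_2}{d\varepsilon}=\frac{\alpha-G_2(l_1)}{G_2(l_2)-\alpha}>1 .$$
Also $l_2<c_3$, because $l$ is an LCC sequence. So for small $\varepsilon>0$ we have $v_1+v_2>l_1+l_2$ and $0<v_1<v_2<c_3$. Setting $v_0=0$ and $v_i=c_i$ for $i\ge3$ gives an LCC sequence. $\Box$

### Proof of Proposition 4

Put $r=\min(i,j)$, so that $r/2\le ij/n\le r$. All implied constants depend only on $\alpha$.

*Location of the Clopper-Pearson limits.* The Beta$(i,j)$ distribution has mean $i/(n+1)$ and variance at most $r/n^2$. Chebyshev's inequality therefore gives
$$nc_i=i+O(r^{1/2})\qquad(1\le i\le n).\tag{A.8}$$
For large $r$ it follows that $nc_i(1-c_i)=(ij/n)\{1+O(r^{-1/2})\}$. Applying the Berry-Esseen theorem to $G_i(c_i)=\alpha$ then yields
$$nc_i=i-z(ij/n)^{1/2}+O(1).\tag{A.9}$$

Call $i$ *central* if $r\ge r_0$, where $r_0$ is a sufficiently large constant. Since $z>0$, (A.9) gives $c_{i+1}\le i/n$ and $c_i\le(i-1)/n$ for central $i$. There are $O(1)$ other indices, and for these $c_{i+1}-c_{i-1}=O(1/n)$ by (A.8).

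*Reduction to one sequence.* Consider any sequence $\ell$ with $\ell_0=0$ and
$$c_i\le\ell_i<c_{i+1}\ \text{ for all }i,\qquad\bar G_i(\ell_{i-1},\ell_i)=\alpha\ \text{ for central }i.\tag{A.10}$$
An LCC sequence of this kind is obtained by putting $\ell_i=c_i$ at non-central indices and using Lemma A2, as in (A.5), at central ones. If $\alpha\le8/27$, the OLC sequence also satisfies (A.10).

Let $v$ be any LCC sequence. At central indices, Lemma A3(a) allows positive differences $v_i-\ell_i$ to be paired off as in the proof of Proposition 2. At other indices, $v_i-\ell_i<c_{i+1}-c_i=O(1/n)$. Thus $\sum v_i\le\sum\ell_i+O(1/n)$. By (2), it suffices to show that $2\sum(\ell_i-c_i)/(n+1)$ has the expansion (6).

Put $s_i=n(c_i-\ell_{i-1})$ and $t_i=n(\ell_i-c_i)$, and let $\sum^*$ denote summation over central indices. Then
$$2\sum_{i=1}^n(\ell_i-c_i)=\ell_n-\frac1n\sum_{i=1}^n(s_i-t_i)=1-\frac1n\sum\nolimits^*(s_i-t_i)+O(1/n).\tag{A.11}$$

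*Local expansions.* For central $i$, put
$$A=\frac{i-1}{nc_i},\qquad B=\frac{j-1}{n(1-c_i)},\qquad\epsilon_i=A-B .$$
By (A.9), both $A$ and $B$ equal $1+O(r^{-1/2})$, and
$$\epsilon_i=z\{n/(ij)\}^{1/2}+O(1/r).\tag{A.12}$$
In particular, $\epsilon_i=O(r^{-1/2})$ and $\epsilon_{i+1}-\epsilon_i=O(1/r)$. Taylor expansion of $\log f_k$ gives
$$\frac{f_k(c_i+t/n)}{f_k(c_i)}=1+\epsilon_it+O(1/r)\qquad(|t|\le2,\ |k-i|\le1).\tag{A.13}$$

Let $h_i=n(c_{i+1}-c_i)$. Integrate $f_{i+1}$ over $(c_i,c_{i+1})$ and $f_{i-1}$ over $(c_{i-1},c_i)$, and use (A.1) at $p=c_i$. This gives
$$\int_0^{h_i}\frac{f_{i+1}(c_i+t/n)}{f_{i+1}(c_i)}\,dt=\frac1B,\qquad\int_0^{h_{i-1}}\frac{f_{i-1}(c_i-t/n)}{f_{i-1}(c_i)}\,dt=\frac1A .$$
For large $r_0$, (A.13) shows first that $h_i,h_{i-1}<2$, and then that
$$h_i=\frac1B-\frac{\epsilon_i}2+O(1/r),\qquad h_{i-1}=\frac1A+\frac{\epsilon_i}2+O(1/r).$$
Since $1/B-1/A=\epsilon_i/(AB)$, we obtain
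$$h_{i-1}=1+O(r^{-1/2}),\qquad h_i-h_{i-1}=O(1/r).\tag{A.14}$$

Both $s_i$ and $t_i$ lie in $(0,2)$. By (A.13), the equality in (A.10) becomes
$$\tfrac12(t_i^2-s_i^2)+\tfrac16\epsilon_i(t_i^3+s_i^3)=O\{(s_i+t_i)/r\}.$$
Division by $s_i+t_i$ gives $s_i-t_i=\epsilon_i(s_i^2-s_it_i+t_i^2)/3+O(1/r)$. This is $O(r^{-1/2})$, so it also equals $\epsilon_is_i^2/3+O(1/r)$.

Put $y_i=2s_i-h_{i-1}$, which is bounded. Using (A.14) and $s_{i+1}=h_i-t_i$, we obtain
$$s_i-t_i=\tfrac1{12}\epsilon_i(1+y_i)^2+O(1/r),\qquad y_{i+1}=-y_i+\tfrac16\epsilon_i(1+y_i)^2+O(1/r).\tag{A.15}$$

*Summation.* Note that $\sum^*1/r=O(\log n)$. For $k=1$ and $k=3$, (A.15) gives $\epsilon_iy_i^k+\epsilon_{i+1}y_{i+1}^k=O(1/r)$. Hence $\sum^*\epsilon_iy_i$ and $\sum^*\epsilon_iy_i^3$ are $O(\log n)$. Also,
$$y_{i+1}^2-y_i^2=-\tfrac13\epsilon_i(y_i+2y_i^2+y_i^3)+O(1/r).$$
The left-hand side telescopes, so $\sum^*\epsilon_iy_i^2=O(\log n)$ as well.

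Now $\sum_{i=1}^n(ij)^{-1/2}=\pi+O(n^{-1/2})$, by comparison with $\int_0^1\{p(1-p)\}^{-1/2}dp$. So (A.12) and (A.15) give
$$\sum\nolimits^*(s_i-t_i)=\frac1{12}\sum\nolimits^*\epsilon_i+O(\log n)=\frac{\pi z\,n^{1/2}}{12}+O(\log n).$$
Substituting in (A.11) and dividing by $n+1$ yields (6). $\Box$
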